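# UNBIASED GRADIENT SIMULATION FOR DISCONTINUOUS MODELS BY CROSSING RANDOM STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct an unbiased gradient estimator for black-box simulations with bounded, possibly discontinuous output. The estimator never reads or sets a random input. It only reruns the simulation with new combinations of seeds from $k$ independent streams. We make two assumptions: integrating out any one stream leaves a function with $\beta$ derivatives in mean square, and the thresholded outputs on an $N\times\cdots\times N$ grid of seeds compress, under a known code, to $O(N^\alpha)$ bits on average.

Put $\kappa=(2-\alpha/k)(1-1/\beta)$, where $1<\alpha\le k$ and $\beta>1$. If $\kappa>1$, the estimator has finite variance and uses a finite expected number of runs. If $\kappa<1$, then for a suitable code no unbiased estimator has both quantities bounded over the class, and the minimax mean squared error from $n$ runs is $n^{-\kappa}$ up to logarithms.

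## 1 INTRODUCTION

With unbiased gradient estimates, stochastic approximation converges at the canonical rate $n^{-1/2}$. With finite differences of independent noisy outputs, the rate for a three times differentiable objective is $n^{-1/3}$. Chen (2020) proposed to close this gap without opening the simulation. His estimator runs it four times under one seed and removes the bias by a randomized telescoping sum.

That argument needs every sample path to have a Lipschitz gradient. It does not apply to the probability of a failure, a missed deadline or an overflow, where the sample path jumps. For such outputs, no way of replaying whole seeds attains the canonical rate in general (Theorem 3(b)).

Simulations, however, commonly assign separate random streams to separate sources of randomness. A user can then combine the demand seed of one replication with the supply seed of another. We call this *crossing* the streams. It needs no knowledge of the input distributions or of what the seeds generate. This paper determines how much crossing can gain, measured in simulation runs.

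Our results are the following. All concern bounded outputs.

- We give an unbiased estimator with finite variance and finite expected cost under a compressibility assumption of order $\alpha<k$ and a conditional smoothness assumption of order
$$\beta>1+\frac{k}{k-\alpha}.$$
This condition is $\kappa>1$. No continuity of the sample paths is needed.
- We prove that this threshold is sharp for $\alpha>1$, in the worst case over codes, and find the minimax error below it up to logarithms. The same threshold governs the canonical rate in strongly convex optimization.
- We show that compressibility is a weak requirement. A single forbidden pattern of outputs gives some $\alpha<k$. If the streams interact through finitely many polynomial tests on hidden features, every $\alpha>1$ is allowed. For these models with $\beta=3$, replaying whole seeds has worst-case error at least of order $n^{-1/3}$. Crossing two streams gives $n^{-1/2+\epsilon}$ for every $\epsilon>0$, and crossing three gives $n^{-1/2}$ without bias.

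The general estimator performs an exhaustive search between runs. For two streams, under stronger assumptions, we also give a version with finite expected computing time.

Section 2 reviews earlier work. Section 3 presents the estimator and the lower bounds, and Section 4 applies them to optimization. The proofs are in the appendix.

## 2 LITERATURE REVIEW

Under independent noise and smoothness of order $\beta$, the classical error rate is $n^{-(\beta-1)/(2\beta)}$ (Polyak and Tsybakov 1990). If a jump occurs within a step $h$ with probability $O(h)$, common random numbers improve central differences from $n^{-1/3}$ to $n^{-2/5}$ (Glynn 1989). They reach $n^{-1/2}$ under the conditions that justify pathwise differentiation (L'Ecuyer and Perron 1994). Lam et al. (2021) and Li et al. (2026) study the optimality and tuning of finite differences.

Chen (2020) debiases finite differences with the multilevel method of Giles (2008) and Rhee and Glynn (2015). Ma and Huang (2025) optimize this construction and reduce its number of evaluations. Both papers assume smooth sample paths. We keep their telescoping sum and replace the function values inside it.

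Unbiased estimators for discontinuous outputs include conditional Monte Carlo (Fu and Hu 1997), generalized likelihood ratios (Peng et al. 2018) and boundary corrections (Lakshtanov 2026). These use formulas for parts of the model. Our smoothness assumption is of the conditional Monte Carlo type, imposed for each stream, but we never evaluate a conditional expectation.

The closest statistical idea is due to Frees (1994); see also Giné and Mason (2007). They estimate the density of a function of several independent variables at rate $N^{-1/2}$ by averaging over all combinations of $N$ observations. This takes order $N^k$ evaluations of the function. When evaluations are the cost, that average alone does not improve on finite differences.

Our improvement is a control variate for the top-order term of the Hoeffding (1948) decomposition. It combines learned control variates (as in Oates et al. 2017), the Occam bound of Blumer et al. (1987), and mixed differences as in multi-index Monte Carlo (Haji-Ali et al. 2016). Our lower bound uses a latent-variable model that imitates independent noise. Bangachev and Bresler (2023) study that phenomenon for random graphs.

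## 3 FORMULATION

Let $\xi_0,\xi_1,\dots,\xi_k$ be independent random elements of arbitrary probability spaces. Let $F$ be measurable with values in $[0,1]$, and put
$$f(x)=\mathbb E\,F(x,\xi_0,\xi_1,\dots,\xi_k),\qquad x\in\mathbb R^d.$$
The *seeds* of stream $i$ are independent copies $\xi_i^1,\xi_i^2,\dots$ of $\xi_i$. An algorithm knows seeds only by their labels. A *run* returns $F$ at a chosen $x$ with one chosen seed from each stream, and runs may be chosen adaptively. The stream $\xi_0$ holds any randomness that we do not cross, and it may be absent.

Write $[N]=\{1,\dots,N\}$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$. Logarithms are natural unless marked. A *table of side $N$* is an element of $\{0,1\}^{[N]^k}$. A *code* is a sequence of probability distributions $\pi_N$ on these tables. The *length* of a table $T$ is $\log(1/\pi_N(T))$.

**Assumption 1** A code and constants $A$ and $\alpha\in[1,k]$ are given. For every $x$, every $t\in[0,1)$ and every $N$, the table
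$$\Big(\mathbf 1\{F(x,\xi_0,\xi_1^{m_1},\dots,\xi_k^{m_k})>t\}\Big)_{m\in[N]^k}$$
has expected length at most $AN^\alpha$.

Let $E_i$ denote integration over $\xi_i$ with the other variables fixed.

**Assumption 2** (at a point $x$) Constants $B$ and $\beta>1$ are given. For each $i\in[k]$ there is a polynomial $P_i(y)$ of degree less than $\beta$, with square-integrable random coefficients, such that
$$\|E_iF(x+y,\cdot)-P_i(y)\|_2\le B|y|^\beta\qquad\text{for }|y|\le1 .$$

Taking expectations shows that $f$ is then differentiable at $x$. Throughout,
$$\kappa=\Big(2-\frac\alpha k\Big)\Big(1-\frac1\beta\Big).$$
Unless stated otherwise, $C$ denotes a constant depending only on $k,\alpha,\beta,A,B$.

Every simulation satisfies Assumption 1 with $\alpha=k$ and the uniform code. The next proposition gives a single code that does better for two broad classes.

**Proposition 1** For each $k\ge2$ there is a code with the following properties.

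(a) Suppose that, for all $x,t,\xi_0$, the indicator $\mathbf 1\{F>t\}$ is a Boolean function of the signs of $s$ polynomials of degree at most $D$ in features $X_1(\xi_1),\dots,X_k(\xi_k)\in\mathbb R^q$. The features, the polynomials and the Boolean function may depend on $x,t,\xi_0$. Then Assumption 1 holds for every $\alpha\in(1,k]$, with $A$ depending only on $k,q,s,D,\alpha$.

(b) Suppose that some fixed table of side $K$ never occurs as a subtable of the tables in Assumption 1. Then the assumption holds for every $\alpha\in(k-K^{1-k},k]$, with $A$ depending only on $k,K,\alpha$.

**Remark 1** As an example, let $F$ indicate that a total load $\sum_iX_i(x,\xi_i)$ leaves a polytope in $\mathbb R^q$. Each $X_i$ may come from an arbitrarily complicated hidden simulation, and Proposition 1(a) applies. Assumption 2 holds if each $X_i$ has bounded $x$-derivatives up to order $\lceil\beta\rceil$, and has a smooth density whose derivatives up to that order, in $x$ and in its argument, are bounded in $L^1$.

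### 3.1 One-Dimensional Gradient Estimation

We first explain the idea. Fix one seed $\xi_0$, and let $E_i^M$ denote the average over the first $M$ seeds of stream $i$. The average over a fully crossed grid splits as
$$\prod_{i=1}^kE_i^N\,F=S_N(x)+\prod_{i=1}^k(E_i^N-E_i)\,F,\tag{1}$$
where
$$S_N(x)=\sum_{\emptyset\ne H\subseteq[k]}(-1)^{|H|+1}\prod_{i\in H}E_i\prod_{i\in[k]\setminus H}E_i^N\,F .$$
Every term of $S_N$ integrates out a stream, so $S_N$ is smooth in $x$. The last term of (1) is rough. Its variance can be of order $N^{-k}$, which is no better than $N^k$ independent runs. We will predict this term and subtract the prediction.

For $j=(j_1,\dots,j_k)$, let $a_j$ be the array of outputs on the box $I_j=\prod_i[2^{j_i+1}N]$. Let $\sigma_i$ equal $+1$ on the first half of side $i$ and $-1$ on the second half. For any array $a$ on $I_j$, define
$$\Delta_j(a)=\frac1{|I_j|}\sum_{m\in I_j}\sigma_1(m_1)\cdots\sigma_k(m_k)\,a(m).$$
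Then
$$\Delta_j(a_j)=\prod_{i=1}^k\big(E_i^{2^{j_i}N}-E_i^{2^{j_i+1}N}\big)F,\tag{2}$$
and these quantities telescope to the rough term in (1).

We reconstruct each $a_j$ from only $N^k$ runs, hiding the signs from the reconstruction. Its signed sum then has mean zero, however poor the reconstruction is. Larger boxes are reconstructed less accurately, but the signs cancel more of their error. The two effects balance at every size.

---
**Algorithm 1** Estimator $\hat f_N(x)$, for $N\ge2$ a power of two

1. Compute $\prod_iE_i^NF$ with $N^k$ runs. Set $J=(2k-1)\log_2N$.
2. For each $j\in\{0,\dots,J-1\}^k$:
   - Shuffle each side of $I_j$ by an independent uniform permutation. Cut the shuffled box into cubes of side $N$. The length of a binary array is the sum of the lengths of its cubes.
   - Run the simulation at $N^k$ independent uniform positions of the shuffled box.
   - For each $t\in[0,1)$, let $\hat T_t$ be a shortest binary array that agrees with $\mathbf 1\{F>t\}$ at these positions. Break ties by a fixed order.
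   - Form $\int_0^1\hat T_t\,dt$ and undo the shuffle to obtain $\hat a_j$.
3. Output $\hat f_N(x)=\prod_iE_i^NF-\sum_j\Delta_j(\hat a_j)$.

---

The integral is a finite sum, because $\hat T_t$ changes only at observed values. The algorithm uses at most $(1+J^k)N^k$ runs.

**Proposition 2** For every $F$, we have $\mathbb E\hat f_N(x)=f(x)$. Under Assumption 1,
$$\|\hat f_N(x)-S_N(x)\|_2\le C(\log N)^kN^{\alpha/2-k}.$$

Now let $d=1$ and $r=\lceil\beta\rceil-1$. Choose weights $w_0,\dots,w_r$ so that
$$D_h[g]=\frac1h\sum_{l=0}^rw_l\,g(x+lh/r)$$
equals $g'(x)$ for all polynomials of degree at most $r$. Put $h_\ell=2^{-\ell(2k-\alpha)/(2\beta)}$ and
$$Y_0=D_1[F(\cdot,\xi_0,\dots,\xi_k)],\qquad Y_\ell=D_{h_\ell}[\hat f_{2^\ell}]-D_{h_{\ell-1}}[\hat f_{2^\ell}]\quad(\ell\ge1).$$
All values of $\hat f_{2^\ell}$ within one $Y_\ell$ use the same seeds.

---
**Algorithm 2** Unbiased estimator of $f'(x)$ when $\kappa>1$

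1. Set $p=2^{-k(1+\kappa)/2}$. Draw $\ell\ge1$ with probability $p_\ell=(1-p)p^{\ell-1}$.
2. Output $U=Y_0+Y_\ell/p_\ell$.

---

**Theorem 1** Let $d=1$. Suppose Assumption 1 holds, and Assumption 2 holds at $x$.

(a) If $\kappa>1$, then $\mathbb EU=f'(x)$ and $\mathbb EU^2\le C$. The expected number of runs is at most $C$.

(b) If $\kappa\le1$, then for all large $n$ there is an estimator of $f'(x)$ that uses at most $n$ runs and has mean squared error at most $Cn^{-\kappa}(\log n)^{3k+2}$.

Theorem 1 counts runs and does not bound the time spent searching for $\hat T_t$. With two streams the search can be replaced by nearest neighbors, in the spirit of Lee et al. (2016), at the price of more smoothness.

**Proposition 3** Let $d=1$, $k=2$ and $V\ge1$. Suppose that, for all $x,\xi_0$ and $0<\epsilon\le1$, the functions $F(x,\xi_0,\xi_1,\cdot)$ indexed by $\xi_1$ can be covered by $(A/\epsilon)^V$ balls of radius $\epsilon$ in $L^1$ of the law of $\xi_2$. If Assumption 2 holds at $x$ with $\beta>6(V+2)$, then $f'(x)$ has an unbiased estimator with finite variance and a finite expected total of runs and arithmetic operations.

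The covering condition holds when these functions have pseudo-dimension at most $V$ (Haussler 1995).

### 3.2 Multi-Dimensional Gradient Estimation

Draw $v$ uniformly from the unit sphere. Let $U_v$ be the output of Algorithm 2 for $\theta\mapsto F(x+\theta v,\cdot)$ at $\theta=0$, and set $G=d\,U_v\,v$.

**Theorem 2** Suppose Assumption 1 holds, Assumption 2 holds at $x$, and $\kappa>1$. Then $\mathbb EG=\nabla f(x)$ and $\mathbb E|G|^2\le Cd^2$. The expected number of runs is at most $C$.

**Remark 2** The variance of a random-direction estimator grows with $d$ even when directional derivatives are exact, since $\mathbb E|d\langle\nabla f,v\rangle v-\nabla f|^2=(d-1)|\nabla f|^2$. The dimension-free bound in Chen (2020, Theorem 2) omits the cross terms of this expectation.

### 3.3 Lower Bounds

**Theorem 3** Let $d=1$, $k\ge2$, $1<\alpha\le k$ and $\beta>1$.

(a) There are a code and constants $A,B,c>0$ with the following property. For all large $n$ and every algorithm making at most $n$ runs, there is a binary $F$ satisfying Assumption 1, and Assumption 2 at every point, for which
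$$P\Big(|\text{output}-f'(0)|\ge c\,n^{-\kappa/2}(\log n)^{-1/2}\Big)\ge\tfrac13 .$$
If $\kappa<1$, no unbiased estimator of $f'(0)$ has both its variance and its expected number of runs bounded over this class.

(b) Suppose the algorithm replays only whole seeds, so that two runs share all of their seeds or none. Then its error is at least $c\,n^{-(\beta-1)/(2\beta)}$ with probability at least $1/3$ for some $F$ that satisfies Assumption 2 everywhere and has the form in Proposition 1(a), with $q=D=1$ and $s=2k$.

**Remark 3** Averaging two codes adds at most $\log2$ to the length under either. Thus any code can be enlarged to one for which Theorems 1 and 3(a) match. A narrower model class may admit better rates. In particular, our hard instances change rapidly with $x$, and we make no sharpness claim for classes with additional continuity.

## 4 APPLICATION TO STOCHASTIC PROGRAMMING

Because $G$ is unbiased, first-order methods can use it without modification. We use the following form of a result of Ghadimi and Lan (2013, Corollary 2.2). Suppose $0\le f\le1$, the gradient is $L$-Lipschitz, and unbiased gradient estimates have variance at most $\sigma^2$. Then the randomized stochastic gradient (RSG) method with at most $T$ steps returns $\bar x$ with
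$$\mathbb E|\nabla f(\bar x)|^2\le 2L/T+2\sigma\sqrt{2L/T}.\tag{3}$$

**Theorem 4** Consider simulations satisfying Assumption 1, and Assumption 2 at every point.

(a) If $\kappa>1$ and $\nabla f$ is $L$-Lipschitz, RSG with the estimator $G$ achieves $\mathbb E|\nabla f(\bar x)|^2\le\epsilon$ in $O(1+Ld^2/\epsilon^2)$ expected runs, for $0<\epsilon\le1$.

(b) If $\kappa>1$ and $f$ is $\mu$-strongly convex on a compact convex set, with minimizer $x^*$ there, projected stochastic gradient descent achieves $\mathbb E|x_n-x^*|^2=O(d^2/(\mu^2n))$ in $O(n)$ expected runs.

(c) Let $\kappa<1$ and $\beta>2$ in the setting of Theorem 3(a), with $A,B$ large enough. For large $n$, every algorithm making at most $n$ runs misses the minimizer on $[-1,1]$ by at least $c\,n^{-\kappa/2}(\log n)^{-1/2}$, with probability at least $1/3$, on some instance with $1/4\le f''\le3/4$ on $[-1,1]$.

## 5 CONCLUSION

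Recombining seeds across streams can replace the sample-path smoothness used by earlier unbiased zeroth-order estimators. For bounded, compressible and conditionally smooth simulations, this works when $\kappa>1$ and can fail when $\kappa<1$. Two questions remain open: whether unbiased estimation is possible at $\kappa=1$, and whether the sharp threshold can be reached with efficient computation between runs.

## A PROOFS

**Proof of Proposition 1.** We count the tables of side $N$ in each class.

For (a), we use the fact that $M$ real polynomials of degree at most $D'$ in $\nu$ variables have at most $(50D'M)^\nu$ sign patterns (Warren 1968; Pollack and Roy 1993). Treat the $kqN$ feature coordinates and the polynomial coefficients as variables. A table is determined by the Boolean function and the signs of $sN^k$ polynomials of degree at most $D+1$. Hence there are $\exp(O(N\log2N))$ tables.

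For (b), we use the counting argument of Chernikov et al. (2019). The family of tables omitting the pattern cannot shatter a set containing a $K\times\cdots\times K$ product set. By Erdős (1964), a subset of $[N]^k$ containing no such product has $O(N^{k-K^{1-k}})$ elements. The Sauer–Shelah lemma then bounds the number of tables by $\exp(O(N^{k-K^{1-k}}\log2N))$.

There are countably many classes, indexed by $(q,s,D)$ or by the forbidden table. Enumerate them and add the zero table to each. Let $\pi_N$ give weight $2^{-i}$ to the uniform distribution on class $i$. A table in that class has length at most $i\log 2$ plus the logarithm of the class size. □

**Proof of Proposition 2.** Fix $j$ and write $I=I_j$. Let $a$ be the shuffled array and $\hat a$ its reconstruction, before the shuffle is undone.

*Reconstruction error.* Condition on $a$. Let $T_t=\mathbf 1\{a>t\}$ have length $\lambda_t$. The product of $\pi_N$ over the cubes is a probability distribution, so at most $e^{\lambda_t}$ binary arrays have length at most $\lambda_t$. The array $\hat T_t$ is one of them.

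An array that differs from $T_t$ in more than a fraction $u$ of its positions agrees with all the runs with probability at most $e^{-uN^k}$. The expected fraction of errors in $\hat T_t$ is therefore at most
$$\int_0^\infty\min\{1,e^{\lambda_t-uN^k}\}\,du=(\lambda_t+1)N^{-k}.$$
The box has $|I|N^{-k}$ cubes, each distributed as in Assumption 1, so $\mathbb E\lambda_t\le A|I|N^{\alpha-k}$. Entrywise, $(\hat a-a)^2\le|\hat a-a|\le\int_0^1|\hat T_t-T_t|\,dt$. Since $|I|N^{\alpha-k}\ge1$, we obtain
$$\mathbb E\sum_{m\in I}(\hat a(m)-a(m))^2\le(A+1)\,|I|^2N^{\alpha-2k}.\tag{4}$$

*Cancellation.* The seeds of each stream are i.i.d., so the shuffled seeds are independent of the permutations. In shuffled coordinates, the $k$ sign vectors are therefore independent of each other and of $(a,\hat a)$. Each is uniform among the vectors with equally many entries of each sign.

Such a vector has mean zero. Hence $\mathbb E\Delta_j(\hat a_j)=0$, which proves unbiasedness without Assumption 1.

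If the vector has length $M$, its covariance matrix has norm $M/(M-1)\le2$. The tensor product of the sign vectors thus has covariance norm at most $2^k$. By (4),
$$\mathbb E\,\Delta_j(a_j-\hat a_j)^2\le2^k(A+1)N^{\alpha-2k}.\tag{5}$$

*Summation.* Put $M=2^JN=N^{2k}$. By (2), $\sum_j\Delta_j(a_j)=\prod_i(E_i^N-E_i^M)F$. Together with (1), this gives
$$\hat f_N-S_N=\Big[\prod_i(E_i^N-E_i)-\prod_i(E_i^N-E_i^M)\Big]F+\sum_j\Delta_j(a_j-\hat a_j).$$
Replace one factor at a time in the bracket. This writes the first term as a sum of $k$ terms $(E_i^M-E_i)g_i$, where $|g_i|\le2^{k-1}$ and the function $g_i$ is independent of the seeds of stream $i$. Each has norm at most $2^{k-1}M^{-1/2}=2^{k-1}N^{-k}$. Applying (5) and the triangle inequality to the remaining $J^k$ terms completes the proof. □

**Proof of Theorem 1.** Each term of $S_N$ is, up to sign, an average of copies of a conditional expectation of some $E_iF$. Both operations contract $\|\cdot\|_2$. By Assumption 2, $S_N(x+y)$ is therefore within $2^kB|y|^\beta$, in this norm, of a random polynomial of degree at most $r$.

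The operator $D_{h_\ell}-D_{h_{\ell-1}}$ annihilates that polynomial. With $N=2^\ell$, Proposition 2 gives
$$\|Y_\ell\|_2\le C\big(h_\ell^{\beta-1}+\ell^kN^{\alpha/2-k}/h_\ell\big).$$
Our choice of step makes $h_\ell^\beta=N^{\alpha/2-k}$ and $h_\ell^{2\beta-2}=N^{-k\kappa}$. Also $Y_0$ is bounded. Thus, for all $\ell\ge0$,
$$\mathbb EY_\ell^2\le C(\ell+1)^{2k}2^{-k\kappa\ell},\qquad\text{runs used by }Y_\ell\le c_\ell:=C(\ell+1)^k2^{k\ell}.\tag{6}$$
Unbiasedness of $\hat f_N$ and Assumption 2 give
$$\sum_{\ell=0}^m\mathbb EY_\ell=D_{h_m}[f],\qquad|D_{h_m}[f]-f'(x)|^2\le C2^{-k\kappa m}.\tag{7}$$

(a) By (6), $\sum_\ell\mathbb E|Y_\ell|<\infty$, so (7) yields $\mathbb EU=f'(x)$. Both $\sum_{\ell\ge1}\mathbb EY_\ell^2/p_\ell$ and $\sum_{\ell\ge1} p_\ell c_\ell$ are at most
$$C\sum_{\ell\ge1}(\ell+1)^{2k}2^{-k(\kappa-1)\ell/2}<\infty .$$
These sums bound the second moment and the expected cost.

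(b) Let $m$ be the largest integer with $(m+1)c_m\le n$. For each $\ell\le m$, average $\lfloor n/((m+1)c_\ell)\rfloor$ independent copies of $Y_\ell$, and add the averages. Since $2^{km}\le n$, the variance is at most
$$C(m+1)^{3k+2}\,2^{k(1-\kappa)m}/n\le C(\log n)^{3k+2}n^{-\kappa}.$$
Maximality of $m$ gives $2^{km}\ge n/(C(\log n)^{k+1})$. By (7), the squared bias obeys the same bound. □

**Proof of Proposition 3.** Here constants may depend on $V$. Put $\gamma=1/(3(V+2))$ and $K=\lceil N^{1/3}\rceil$. In the $N\times N$ array $a$ of outputs, evaluate the first $K$ rows and the first $K$ columns. Call those rows landmarks.

Define $\hat a$ by replacing each row with the landmark closest to it in $\ell^1$ distance on the first $K$ columns. Redefine $\hat f_N(x)$ as the mean of $\hat a$ plus the average of $a-\hat a$ at $\lceil N^{2-\gamma}\rceil$ independent uniform positions. The mean of $\hat a$ is computed from the landmarks' row sums, so the total work is $O(NK^2+N^{2-\gamma})=O(N^{2-\gamma})$. Given the seeds, $\hat f_N(x)$ has mean $E_1^NE_2^NF$.

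Condition on $\xi_0$, and partition the row functions into at most $(A/\epsilon)^V$ sets of $L^1$ diameter at most $2\epsilon$. A fresh row falls in a set containing no landmark with probability at most $(A/\epsilon)^V/K$. Taking $\epsilon=K^{-1/(V+1)}$, its expected distance to the nearest landmark is at most $CK^{-1/(V+1)}$.

By Hoeffding's inequality and a union bound, selecting the landmark from $K$ sampled columns adds at most $C\sqrt{\log(2K)/K}$ in expectation. The remaining columns are independent of this selection. The first $K$ rows and columns occupy at most a fraction $2K/N$ of the array. The expected average of $(a-\hat a)^2$ is therefore at most $CK^{-1/(V+2)}\le CN^{-\gamma}$.

It follows that $\|\hat f_N-E_1^NE_2^NF\|_2\le C/N$. The last term of (1) is an average of $N^2$ bounded, centered, uncorrelated variables. Hence $\|\hat f_N-S_N\|_2\le C/N$.

Now take $N=2^\ell$ and $h_\ell=N^{-1/\beta}$. As before, $\mathbb EY_\ell^2\le CN^{-(2-2/\beta)}$. Since $2/\beta<\gamma$, choosing $p_\ell$ proportional to $N^{-(2-1/\beta-\gamma/2)}$ makes both series in the proof of Theorem 1(a) converge. □

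**Proof of Theorem 2.** The assumptions pass to every line through $x$ with the same constants. Theorem 1 gives $\mathbb E[U_v\mid v]=\langle\nabla f(x),v\rangle$, $\mathbb E[U_v^2\mid v]\le C$, and the cost bound. Now use $\mathbb E[vv^T]=I/d$ and $|v|=1$. □

**Proof of Theorem 3.** For part (a), we build two compressible simulations whose outputs, over $n$ adaptive runs, look like independent Bernoulli variables. Throughout, $n$ is large.

*Step 1: the two simulations.* Set
$$\epsilon=\frac{n^{\alpha/k-1}}{\log n},\qquad\delta=\frac14\sqrt{\frac\epsilon n},\qquad h=\delta^{1/\beta},$$
$$R=n^{k+3},\qquad W=12\big(n^{(\alpha-1)/k}+\log^2n\big),\qquad Q=\lceil e^{2kW}\rceil .$$
Then $1/n\le\epsilon\le1/8$ and $\delta\le\epsilon$. Fix a smooth, compactly supported function $b$ with $|b|\le1$ and $b'(0)=1$. Define
$$f_0(x)=2\epsilon,\qquad f_1(x)=2\epsilon+\delta\,b(x/h).$$
Both functions take values in $[\epsilon,3\epsilon]$ and are 1-Lipschitz. Since $\delta=h^\beta$, their Taylor remainders are at most $B|y|^\beta$, with $B$ independent of $n$.

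Divide the line into cells $[z/R,(z+1)/R)$, $z\in\mathbb Z$. A seed of stream $i$ consists of independent pairs $(a_{i,z},u_{i,z})$, one per cell, each uniform on $[Q]\times[0,1)$. We call $a_{i,z}$ a *type*. Given a map $\tau:[Q]^k\to\{0,1/R,\dots,(R-1)/R\}$, define the *phase* in cell $z$ by
$$\phi_z=\tau(a_{1,z},\dots,a_{k,z})+u_{1,z}+\dots+u_{k,z}\pmod 1 .$$
For $\vartheta\in\{0,1\}$, let $F_\vartheta(x,\xi)=\mathbf 1\{\phi_{\lfloor Rx\rfloor}<f_\vartheta(x)\}$. Integrating out any one stream makes the phase uniform. So $E_iF_\vartheta=f_\vartheta$, and Assumption 2 holds everywhere.

*Step 2: the choice of $\tau$.* We require the following extension property. Take any stream $i$ and any $m\le n$ distinct tuples $y_1,\dots,y_m$ of types for the other streams. Take cyclic intervals $H_1,\dots,H_m$ of $\{0,1/R,\dots,(R-1)/R\}$ with
$$\rho:=\prod_{l=1}^m\frac{|H_l|}R\ge\tfrac12e^{-kW}.$$
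Then at least a fraction $(1-n^{-2})\rho$ of the types $a$ of stream $i$ satisfy $\tau(a,y_l)\in H_l$ for all $l$.

For a uniformly random $\tau$, the number of such $a$ is binomial with parameters $Q$ and $\rho$. By the Chernoff bound, a given requirement fails with probability at most $\exp(-e^{kW}/(4n^4))$. There are at most $kn(Q^kR^2)^n=\exp(O(nW))$ nontrivial requirements. Since $W\ge12\log^2n$, a union bound shows that some $\tau$ satisfies all of them. Fix one for each large $n$.

*Step 3: compressibility.* Let $\pi_N$ be the equal mixture of two distributions.

- The first chooses the number of ones uniformly from $\{0,\dots,N^k\}$, and then their positions uniformly.
- The second chooses $n\in[N^k]$ uniformly, and then $kN$ types uniformly from the corresponding $[Q]$. It outputs a uniform table among those that these types produce for some values of the $u$'s and some threshold. For small $n$, use $Q=1$ and $\tau=0$.

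This code does not depend on the budget $n$ under consideration.

If $N^k<n$, the first component gives expected length at most
$$C\log2N+3\epsilon N^k\log n\le C\log 2N+3N^\alpha .$$
If $N^k\ge n$, use the second component. Given the types, a table is determined by the signs of $2(k+1)N^k$ affine functions of $kN+1$ real variables. By the sign-pattern bound, its length is at most $CN(\log2N+\log Q)$. Because $\alpha>1$, we have $\log Q\le Cn^{(\alpha-1)/k}\le CN^{\alpha-1}$. Assumption 1 therefore holds with $A$ independent of $n$.

*Step 4: rounding.* Fix $\vartheta$ and the algorithm's internal randomness. We may assume that it uses only the first $n$ seeds of each stream. Replace $f_\vartheta(x)$ on cell $z$ by $p_z=f_\vartheta(z/R)$.

When a cell is first visited, its variables are independent of the past. The probability that one of its $n^k$ phases lies within $1/R$ of $p_z$ is at most $2n^k/R$. Rounding thus changes the transcript with probability at most $2n^{k+1}/R=o(1)$.

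Call a triple (stream, seed, cell) a *vertex*. Vertices carry independent pairs $(a,u)$. A run of the rounded simulation is an *edge* of $k$ vertices, and we may discard repeated edges. In the *ideal model*, each edge in cell $z$ receives an independent Bernoulli$(p_z)$ answer. We compare transcript probabilities in the two models.

*Step 5: typical ideal transcripts.* Let $q_e$ be the ideal probability of the answer on edge $e$, and give the edge weight $\log(1/q_e)$. This weight is at most $\log n$ for a one and at most $6\epsilon$ for a zero.

Number the vertices in order of first appearance, and fix a set $S\subseteq[kn]$ of $s$ numbers. The number of edges inside $S$ is at most $\min\{s^k,n\}\le sn^{1-1/k}$. Whether an edge lies inside $S$ is known before its answer. Put $\Gamma=\epsilon n^{1-1/k}$. Conditioning run by run, the number $Z_S$ of ones inside $S$ satisfies
$$\mathbb Ee^{Z_S}\le e^{6s\Gamma},\qquad\text{so}\qquad P\big(Z_S>s(6\Gamma+3\log n)\big)\le n^{-3s}.$$
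There are at most $(kn)^s$ sets of size $s$. With probability $1-o(1)$, the total weight inside every $S$ is therefore at most
$$|S|\big[(6\Gamma+3\log n)\log n+6\Gamma\big]\le|S|\,W .$$
Call such a transcript *typical*.

In a typical transcript, every nonempty $S$ has a vertex whose edges inside $S$ weigh at most $kW$ in total. Repeatedly remove such a vertex, and then reverse the order of removal. Say that a vertex *closes* an edge if it is that edge's last vertex in the resulting order. The edges closed by any one vertex have total weight at most $kW$.

*Step 6: comparison.* Fix a typical transcript and condition on all the $u$'s. The answer on edge $e$ requires $\tau$ to lie in a cyclic interval of relative size at least
$$q_e-1/R\ge q_e(1-n^{-3}).$$
Reveal the types in the order of Step 5. At each vertex, require that its type differ from all earlier types, and that the edges it closes have the prescribed answers.

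The earlier types are distinct, so these edges give distinct tuples $y_l$. The product $\rho$ of their relative interval sizes is at least $e^{-kW}/2$. By Step 2, the conditional probability of success is at least
$$(1-n^{-2})\rho-kn/Q\ge(1-2n^{-2})\rho .$$
Multiplying over the vertices, the transcript has probability at least
$$(1-2n^{-2})^{kn}(1-n^{-3})^n\prod_eq_e=(1-o(1))\prod_eq_e .$$
The product $\prod_e q_e$ is its ideal probability. Hence the real and ideal transcripts are at total variation distance $o(1)$, uniformly over algorithms.

*Step 7: testing.* Between the ideal models for $\vartheta=1$ and $\vartheta=0$, each run contributes Kullback–Leibler divergence at most $\delta^2/(2\epsilon(1-2\epsilon))\le\delta^2/\epsilon$. The total is at most $1/16$. By Pinsker's inequality and Steps 4–6, the two real transcripts are at total variation distance at most $1/4$.

The derivatives at zero differ by $\delta/h$. In one of the two models, the error is therefore at least $\delta/(2h)$ with probability at least $3/8$. Finally,
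$$\frac{\delta}{2h}=\tfrac12\,\delta^{1-1/\beta}\ge c\,n^{-\kappa/2}(\log n)^{-1/2}.$$

Suppose an unbiased estimator had variance and expected cost at most $C_0$ throughout the class. Average $\lfloor n/(10C_0)\rfloor$ independent copies, aborting after $n$ runs. By the Markov and Chebyshev inequalities, the error is $O(n^{-1/2})$ with probability at least $4/5$. For $\kappa<1$ this contradicts the bound just proved.

For part (b), use Steps 1, 4 and 7 with $\tau=0$ and $\epsilon=1/8$. The output is determined by $2k$ affine tests on the features $u_{i,z}$. Under whole-seed replay, distinct edges have no vertex in common, so the rounded model equals the ideal model. The derivatives now differ by a constant times $n^{-(\beta-1)/(2\beta)}$. □

**Proof of Theorem 4.** Use fresh seeds at every iteration. Part (a) follows from Theorem 2 and (3).

For (b), projected stochastic gradient descent with steps $1/(\mu t)$ and unbiased gradients of second moment at most $\sigma^2$ has mean squared error $O(\sigma^2/(\mu^2n))$ after $n$ steps (Nemirovski et al. 2009, Section 2.1). Apply Theorem 2.

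For (c), fix a smooth $g:\mathbb R\to[0,1]$ with bounded derivatives and $g(x)=x^2/2$ on $[-1,1]$. Use the simulations $(F_\vartheta+g)/2$. Their thresholded tables are either those of $F_\vartheta$ or constant, so Assumption 1 holds. Assumption 2 holds because $g$ is smooth. Their runs carry the same information as runs of $F_\vartheta$.

Since $\beta>2$, we have $\delta/h^2\to0$. Both objectives thus have second derivative in $[1/4,3/4]$ on $[-1,1]$. Their derivatives at zero are $0$ and $\delta/(2h)$, so their minimizers are at least $2\delta/(3h)$ apart. Step 7 applies. □
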